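\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sym}{\operatorname{sym}}

\title{Balancing and Regularization from One Matrix Inequality:\\
A Short Convergence Proof for\\
Overparameterized Asymmetric Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent from a small random initialization often finds solutions that
generalize, even when the model has far more parameters than there are samples.
Soltanolkotabi, St\"oger, and Xie proved this for the recovery of a rectangular
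rank-$r$ matrix from linear measurements, using two factors of any width $k\ge r$.
Their proof follows a moving signal subspace and three measures of the imbalance
between the factors. We give a short, self-contained proof of their theorem, based on
two observations: (1) when the rescaled imbalance matrix is appended to the factors as
extra rows, the iteration becomes a small perturbation of symmetric matrix
factorization, and (2) a single inequality for an indefinite Gram matrix of the
enlarged iterate controls the growth of the signal, its alignment, the nuisance term,
and the coupling of the factors. The proof also gives a stronger theorem. In
particular, a restricted isometry constant of order $1/(\kappa\sqrt r)$ suffices in
place of $1/(\kappa^3\sqrt r)$, where $\kappa$ is the condition number.
\end{abstract}

\section{Introduction}

An overparameterized model can fit its training data in many ways, and most of them
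predict poorly. Its success therefore depends on which solution the training algorithm
selects. Low-rank matrix sensing is one of the few non-convex problems in which this
selection can be analyzed from initialization to convergence.

Two mechanisms are known to be at work. First, from a small initialization a few
directions grow much faster than all others, so the iterates stay close to low rank
\cite{gunasekar,LMZ,SS}. Second, the layers of the model remain approximately balanced
\cite{DHL}. For gradient flow the imbalance is exactly conserved. For gradient descent
it drifts, and it can become much larger than the parts of the iterates that have to
stay small.

We study the recovery of a rank-$r$ matrix $X\in\R^{n_1\times n_2}$ by gradient descent
on a product $VW^T$, where both factors have $k\ge r$ columns. Soltanolkotabi,
St\"oger, and Xie \cite{SSX} showed that this succeeds for every such $k$ under a
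restricted isometry assumption that does not depend on $k$. They split the iterates
into a signal part and a nuisance part along a subspace that changes at every step, and
they control seven interdependent quantities by induction. Much of the work consists of
estimating how singular subspaces rotate in one iteration. Wind \cite{Wind} later gave
a different proof through a continuous-time interpolation. It keeps the moving
decomposition, and its recovery theorem covers Gaussian initialization essentially when
$k\gtrsim\max\{n_1,n_2\}$.

This paper proves the full theorem of \cite{SSX} without following any moving subspace.
We stack $V_t$, $W_t$, and a large multiple of $V_t^TV_t-W_t^TW_t$ into one matrix
$Y_t$. We then consider $D_t=Y_t^TKY_t$, where $K$ is a fixed symmetric matrix with $r$
positive eigenvalues. For step size $\mu$, expanding one product gives
\begin{equation*}
D_{t+1}\succeq(1+\mu\theta)\,(\Id-\mu Y_t^TY_t)\,D_t\,(\Id-\mu Y_t^TY_t)
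+\mu\,\sigma_r(X)\,Y_t^TY_t,
\end{equation*}
where $\theta$ is a small multiple of $\sigma_r(X)$. As a result, the negative
eigenvalues of $D_t$ grow slowly, while its $r$ largest eigenvalues, once positive,
grow quickly. These two facts replace the separate estimates in \cite{SSX} for the
signal, the nuisance term, the angle, and the two refined measures of imbalance. Beyond
elementary linear algebra, the only results we use without proof are two standard tail
bounds for Gaussian matrices.

\section{Problem Formulation}

Let $X\in\R^{n_1\times n_2}$ have rank $r\ge1$. We observe $y=\Acal(X)\in\R^m$, where
$[\Acal(M)]_i=\operatorname{trace}(A_i^TM)$ for fixed, known matrices $A_i$. For
$V\in\R^{n_1\times k}$ and $W\in\R^{n_2\times k}$ with $k\ge r$, the training loss is
\begin{equation*}
\mathcal L(V,W):=\tfrac12\norm{y-\Acal(VW^T)}^2 .
\end{equation*}
Write $R_t:=X-V_tW_t^T$ for the residual and $G_t:=(\Acal^*\Acal)(R_t)$, where
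$\Acal^*$ is the adjoint of $\Acal$. Gradient descent on $\mathcal L$ with step size
$\mu>0$ is the iteration
\begin{equation}\label{eq:gd}
V_{t+1}=V_t+\mu G_tW_t,\qquad W_{t+1}=W_t+\mu G_t^TV_t .
\end{equation}

\subsection*{Notation}
The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the spectral
norm of a matrix. The Frobenius and nuclear norms are $\norm{\cdot}_F$ and
$\norm{\cdot}_*$. Singular values $\sigma_i(\cdot)$ and eigenvalues $\lambda_i(\cdot)$
are listed in decreasing order, and $\succeq$ is the positive semidefinite order. We fix
a compact singular value decomposition $X=P_X\Sigma_XQ_X^T$. Finally,
\begin{equation*}
\sym(M):=\begin{bmatrix}0&M\\M^T&0\end{bmatrix},\qquad N:=\max\{n_1+n_2,\,k\}.
\end{equation*}
Note that $\norm{\sym(M)}=\norm M$.

\section{Main results}

The statement involves two standard notions.

\begin{definition}[Condition number]
We write $\kappa:=\norm X/\sigma_r(X)$.
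\end{definition}

\begin{definition}[Restricted isometry property \cite{RFP}]
The operator $\Acal$ has the restricted isometry property (RIP) of order $s$ with
constant $\delta$ if
$\big|\norm{\Acal(M)}^2-\norm M_F^2\big|\le\delta\norm M_F^2$ whenever
$\operatorname{rank}M\le s$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $k\ge r$ and $0<\varepsilon<1$. Suppose that $\Acal$ has the RIP of order $2r+1$
with constant $\delta\le c_1/(\kappa\sqrt r)$. Let the entries of $V_0$ and $W_0$ be
independent $\mathcal N(0,\alpha^2)$ variables, where
\begin{equation}\label{eq:alpha}
0<\alpha\le\frac{c_3\sqrt{\norm X}}{k\sqrt N}
\left(\frac{\varepsilon(\sqrt k-\sqrt{r-1})}{C_1\sqrt N}\right)^{C_2\kappa}.
\end{equation}
Suppose also that
\begin{equation}\label{eq:mu}
\mu\le\frac{c_2}{\kappa^3\norm X\,\ell},\qquad\text{where}\quad
\ell:=\ln\frac{\sqrt{\norm X}}{3\alpha\sqrt N},
\end{equation}
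and let $T:=\lfloor1000\,\ell/(\mu\sigma_r(X))\rfloor$. Then, with probability at least
$1-C_3e^{-c_4k}-(C_4\varepsilon)^{k-r+1}$, the iterates \eqref{eq:gd} satisfy
\begin{equation}\label{eq:error}
\frac{\norm{V_TW_T^T-X}}{\norm X}\le
9kN\left(\frac{\alpha}{\sqrt{\norm X}}\right)^{19/10}.
\end{equation}
All constants are absolute. One can take $c_1=10^{-10}$, $c_2=10^{-22}$, $c_3=1/3$,
$C_1=10^8$, and $C_2=200$.
\end{theorem}

The main theorem of \cite{SSX} is the following special case.\footnote{In \cite{SSX} the
term $(C_4\varepsilon)^{k-r+1}$ in the success probability is printed with a plus sign.
This is a misprint: the term bounds a failure probability.}

\begin{corollary}[{\cite[Theorem 3.3]{SSX}}]\label{cor:SSX}
Let $k\ge r$ and $0<\varepsilon<1$, and let the entries of $V_0$ and $W_0$ be
independent $\mathcal N(0,\alpha^2)$ variables. Put
$\ell':=\ln\frac{2\sqrt{2\norm X}}{\varepsilon\alpha(\sqrt k-\sqrt{r-1})}$. Suppose
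that $\Acal$ has the RIP of order $2r+1$ with constant $\delta$, and that
\begin{equation*}
\delta\le\frac{c_1}{\kappa^3\sqrt r},\qquad
\mu\le\frac{c_2}{\kappa^5\norm X\,\ell'},\qquad
0<\alpha\le\frac{c_3\sqrt{\norm X}}{k^5N^2}
\left(\frac{\varepsilon(\sqrt k-\sqrt{r-1})}{C_1\kappa^2\sqrt N}\right)^{C_2\kappa}.
\end{equation*}
Then there is $T\le1000\,\ell'/(\mu\sigma_r(X))$ such that, with probability at least
$1-C_3e^{-c_4k}-(C_4\varepsilon)^{k-r+1}$,
\begin{equation*}
\frac{\norm{V_TW_T^T-X}}{\norm X}\le 9\,\frac{\alpha^{7/5}}{\norm X^{7/10}}
\le 9\,\frac{\alpha^{3/5}}{\norm X^{3/10}} .
\end{equation*}
\end{corollary}

\noindent\textbf{Scale of initialization:}
The error exponent $3/5$ in \cite{SSX} improves to $7/5$ under the same assumptions.
As in that paper, $\alpha$ has to be exponentially small in $\kappa$, and the guarantee
is for a specified iteration $T$. We chose the numerical constants to make the proof
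easy to check and did not optimize them.

\medskip\noindent\textbf{Overparameterization:}
One argument covers every width $k\ge r$, including $k=r$ and $k>n_1+n_2$. The
assumption on $\Acal$ does not involve $k$.

\medskip\noindent\textbf{Sample complexity:}
If the $A_i$ have independent $\mathcal N(0,1/m)$ entries, the RIP of order $2r+1$ holds
with high probability once $m\gtrsim r(n_1+n_2)/\delta^2$ \cite{CP}. Theorem
\ref{thm:main} thus needs $m\gtrsim\kappa^2r^2(n_1+n_2)$ measurements. The
corresponding power of $\kappa$ is $6$ in \cite{SSX} and $4$ in \cite{Wind}.

\medskip\noindent\textbf{Step size:}
Condition \eqref{eq:mu} has $\kappa^3$ where \cite{SSX} has $\kappa^5$, and it matches
the condition in \cite{Wind}. The logarithm is needed only to bound the total drift of
the imbalance over $T$ steps.

\section{Related work}

\noindent\textbf{Overparameterization in low-rank matrix recovery:}
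The low-rank bias of small initializations was observed in \cite{gunasekar}. For
positive semidefinite matrix sensing it was proved in \cite{LMZ} for square factors and
in \cite{SS} for general widths. The comparison of the early iterates with the power
method and the division of the trajectory into three phases come from \cite{SS}, and we
use both. From \cite{SSX} we take the symmetrized factors, the bound on the drift of
the imbalance, and the insight that the imbalance has to be controlled direction by
direction. Our use of the RIP in Lemma \ref{lem:rip} also follows \cite{SS,SSX}.

The closest other work is \cite{Wind}, which treats measurement and discretization
errors as a single perturbation of gradient flow. We share the idea of collecting all
errors in one perturbation, and we add the imbalance to it. The proof in \cite{Wind}
maintains eight bounds in its warm-up phase, followed by a separate list for local
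convergence. Its recovery theorem allows noise and larger initializations than ours, but
it assumes a bounded initial misalignment and so does not contain Corollary
\ref{cor:SSX}. In \cite{XDD}, linear convergence is proved for overparameterized
asymmetric sensing at a rate that depends on the initialization.

\medskip\noindent\textbf{Linear models and balancing:}
For the conservation of $V^TV-W^TW$ under gradient flow, see \cite{DHL}. Convergence
rates for asymmetric matrix factorization, where $\Acal^*\Acal$ is the identity, were
obtained in \cite{YD,JCD}. Another approach adds a balancing penalty to the loss
\cite{TBSSR}. With a suitable weight, the population loss then becomes exactly that of a
symmetric factorization with an indefinite target, a fact used in \cite{CZZ} for a local
analysis. Lemma \ref{lem:lift} below produces this structure approximately, without a
penalty.

\medskip\noindent\textbf{Indefinite Lyapunov functions:}
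Quadratic forms of fixed signature, and the cones they define, are a classical way to
separate the dominant directions of a dynamical system from the others. See \cite{FS}
for a modern account. The positivity of $2K\bar X-\theta K$ in the proof of Lemma
\ref{lem:key} is a dominance inequality of that kind. A different control-theoretic
analysis, based on a Schur complement, is given in \cite{MTTSJ} for gradient flow in
symmetric matrix factorization. We are not aware of an earlier use of the enlarged
iterate $Y_t$ or of inequality \eqref{eq:key}.

\section{Proof of the main result}

\subsection{Outline of the proof}

The proof has three steps. We state the lemmas here and prove all of them in the
appendices.
\begin{enumerate}
\item \textbf{Symmetrization:} We append the imbalance to the factors and obtain a
perturbed symmetric factorization problem.
\item \textbf{One matrix for signal and nuisance:} We derive the inequality for $D_t$.
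It shows that the perturbation stays small up to time $T$, whether or not the iterates
are aligned with $X$.
\item \textbf{Three-phase analysis:} The eigenvalue $\lambda_r(D_t)$ first becomes
positive and then grows to $\sigma_r(X)/4$. From then on the residual contracts.
\end{enumerate}

\subsection{Symmetrization}

The iteration \eqref{eq:gd} and Theorem \ref{thm:main} are invariant under replacing
$(X,V_t,W_t,\alpha,\mu)$ by $(X/s,V_t/\sqrt s,W_t/\sqrt s,\alpha/\sqrt s,\mu s)$. We
therefore assume that $\norm X=1$, and we set
\begin{equation*}
\sigma:=\sigma_r(X)=1/\kappa,\qquad \eta:=10^{-8}\sigma,\qquad \omega:=10^5,\qquad
\theta:=2\sigma/\omega .
\end{equation*}
Define the stacked factors, the imbalance matrix, and the measurement error by
\begin{equation*}
Z_t:=\frac1{\sqrt2}\begin{bmatrix}V_t\\W_t\end{bmatrix},\quad
\tilde Z_t:=\frac1{\sqrt2}\begin{bmatrix}V_t\\-W_t\end{bmatrix},\quad
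B_t:=\tilde Z_t^TZ_t=\frac{V_t^TV_t-W_t^TW_t}2,\quad
\Delta_t:=G_t-R_t .
\end{equation*}
Then $\sym(V_tW_t^T)=Z_tZ_t^T-\tilde Z_t\tilde Z_t^T$, and
\begin{equation}\label{eq:norms}
\norm{\tilde Z_t}=\norm{Z_t},\qquad
\norm{V_t}^2,\norm{W_t}^2\le2\norm{Z_t}^2,\qquad
\norm{V_tW_t^T}\le\norm{Z_t}^2,\qquad
\norm{V_tW_t^T}_*\le\norm{Z_t}_F^2 .
\end{equation}
The third bound holds because $\sym(V_tW_t^T)$ is a difference of two positive
semidefinite matrices of norm $\norm{Z_t}^2$. The fourth follows from
$\norm{V_tW_t^T}_*\le\norm{V_t}_F\norm{W_t}_F$.

\medskip\noindent\textbf{Standing assumptions:}
All lemmas below are deterministic. They assume that $\Acal$ has the RIP of order
$2r+1$ with constant $\delta$ and that, for some $\rho\ge10^8$ and $\beta>0$,
\begin{equation}\label{eq:standing}
\norm{Z_0}\le\beta,\qquad k\beta\le\rho^{-200\kappa},\qquad
\delta\sqrt r\le\frac{\eta}{100},\qquad \mu\le\frac{\eta^2\sigma}{10^6\,\ell},
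\end{equation}
where $\ell:=\ln(1/\beta)$. We put $T:=\lfloor1000\,\ell/(\mu\sigma)\rfloor$ and
$\nu:=\beta^{19/10}$. Since $\rho^\kappa\ge\rho\kappa\ge1/\eta$, we have
$\beta\le\eta^{200}$. The following numerical bounds are then immediate:
\begin{equation}\label{eq:numerics}
\mu\le\eta^2,\qquad k\nu\le1,\qquad \beta^2+144\mu^2T\le\eta^2,\qquad
2\omega\beta^2(1+\mu\theta)^T\le2\omega\beta^{1.98}\le\nu .
\end{equation}

In the stacked variables, \eqref{eq:gd} reads $Z_{t+1}=(\Id+\mu\sym(G_t))Z_t$ and
$\tilde Z_{t+1}=(\Id-\mu\sym(G_t))\tilde Z_t$. Hence
\begin{align}
Z_{t+1}&=Z_t+\mu\big(\sym(X)-Z_tZ_t^T+\sym(\Delta_t)\big)Z_t+\mu\tilde Z_tB_t,
\label{eq:Z}\\
B_{t+1}&=B_t-\mu^2\tilde Z_t^T\sym(G_t)^2Z_t.\label{eq:B}
\end{align}
The difficulty of the asymmetric problem lies in the term $\tilde Z_tB_t$. Its norm is
small, but it need not be small relative to $Z_t$ in the directions where $Z_t$ is tiny.
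It is, however, a small matrix times $B_t/\eta$. This suggests making $B_t/\eta$ part of
the iterate. Let
\begin{equation*}
Y_t:=\begin{bmatrix}Z_t\\B_t/\eta\end{bmatrix},\qquad
\bar X:=\begin{bmatrix}\sym(X)&0\\0&0_{k\times k}\end{bmatrix}.
\end{equation*}
Equations \eqref{eq:Z} and \eqref{eq:B} say that $Y_{t+1}=(\Id+\mu M_t)Y_t$, where
\begin{equation*}
M_t:=\begin{bmatrix}
\sym(X)-Z_tZ_t^T+\sym(\Delta_t)&\eta\tilde Z_t\\
-(\mu/\eta)\tilde Z_t^T\sym(G_t)^2&0
\end{bmatrix}.
\end{equation*}
With $E_t:=M_t-\bar X+Y_tY_t^T$ this becomes
\begin{equation}\label{eq:Y}
Y_{t+1}=Y_t+\mu\big(\bar X-Y_tY_t^T+E_t\big)Y_t .
\end{equation}
For $E_t=0$, this is gradient descent on $\frac14\norm{\bar X-YY^T}_F^2$. The first
lemma shows that spectral norm bounds suffice to make $E_t$ small. Its proof is in
Appendix \ref{app:lift}.

\begin{lemma}\label{lem:lift}
If $\norm{Y_t}\le2$, $\norm{B_t}\le\eta^2$, and $\norm{\Delta_t}\le\eta$, then
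\begin{equation*}
\norm{G_t}\le6,\qquad\norm{E_t}\le80\eta,\qquad\norm{B_{t+1}}\le\norm{B_t}+144\mu^2 .
\end{equation*}
\end{lemma}

\subsection{One matrix for the signal and nuisance terms}

Define
\begin{equation*}
L_X:=\frac1{\sqrt2}\begin{bmatrix}P_X\\Q_X\\0_{k\times r}\end{bmatrix},\qquad
\Pi:=L_XL_X^T,\qquad K:=\Pi-\omega(\Id-\Pi),\qquad D_t:=Y_t^TKY_t .
\end{equation*}
The matrix $\Pi$ is the orthogonal projection onto the positive eigenspace of $\bar X$.
So $\Pi$ commutes with $\bar X$, we have $\bar X\succeq\sigma\Id$ on its range, and
$\bar X\preceq0$ on its kernel.

The eigenvalue $\lambda_r(D_t)$ measures the strength of the signal. A lower bound
$D_t\succeq-\nu\Id$ means that
\begin{equation}\label{eq:cone}
\omega\norm{(\Id-\Pi)Y_tx}^2\le\norm{\Pi Y_tx}^2+\nu\norm x^2
\qquad\text{for all }x\in\R^k .
\end{equation}
When $\Pi Y_tx=0$, this says that the nuisance part is small. When $\Pi Y_tx$ is large,
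it says that $Y_tx$ is aligned with the ground truth. Since $B_tx/\eta$ is a block of
$(\Id-\Pi)Y_tx$, it also bounds the imbalance in each direction. The next lemma is the
core of the paper and is proved in Appendix \ref{app:key}.

\begin{lemma}\label{lem:key}
Suppose that $\norm{Y_t}\le2$ and $\norm{E_t}\le80\eta$. Then $\norm{Y_{t+1}}\le2$ and
\begin{equation}\label{eq:key}
D_{t+1}\succeq(1+\mu\theta)\,S_tD_tS_t+\mu\sigma\,Y_t^TY_t,
\qquad\text{where}\quad S_t:=\Id-\mu Y_t^TY_t .
\end{equation}
\end{lemma}

By \eqref{eq:cone}, a lower bound on $D_t$ keeps $V_tW_t^T$ close to rank $r$, so the
RIP controls $\Delta_t$. It is convenient to measure the error by
\begin{equation*}
b_t:=\max\{\norm{R_t},\,k\nu\}.
\end{equation*}

\begin{lemma}\label{lem:rip}
If $D_t\succeq-\nu\Id$, then $\norm{\Delta_t}\le\eta b_t/5$.
\end{lemma}

This is proved in Appendix \ref{app:rip}. The three lemmas combine into an induction,
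carried out in Appendix \ref{app:inv}, which yields bounds for the whole trajectory.

\begin{lemma}\label{lem:inv}
For all $0\le t\le T$, inequality \eqref{eq:key} holds, and
\begin{equation*}
\norm{Y_t}\le2,\qquad b_t\le5,\qquad\norm{G_t}\le6,\qquad D_t\succeq-\nu\Id .
\end{equation*}
\end{lemma}

\subsection{Three-Phase Analysis}

\subsubsection{Analysis of Phase 1}
While the iterates are small, $G_t$ is close to $F:=(\Acal^*\Acal)(X)$, and gradient
descent behaves like the power method for
\begin{equation*}
\bar F:=\begin{bmatrix}\sym(F)&0\\0&0_{k\times k}\end{bmatrix}.
\end{equation*}
Let the columns of $L_F$ be orthonormal eigenvectors for the $r$ largest eigenvalues of
$\bar F$. The following lemma is proved in Appendix \ref{app:phase1}.

\begin{lemma}\label{lem:phase1}
If $\sigma_r(L_F^TY_0)\ge\beta/\rho$, then $\lambda_r(D_{t_1})\ge\beta^2$ for some
$t_1\le\ell/(\mu\sigma)$.
\end{lemma}

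\subsubsection{Analysis of Phase 2}
Once $\lambda_r(D_t)$ is positive, the last term in \eqref{eq:key} makes it grow
geometrically. See Appendix \ref{app:phase2}.

\begin{lemma}\label{lem:phase2}
If $\lambda_r(D_{t_1})\ge\beta^2$ for some $t_1\le\ell/(\mu\sigma)$, then there is
$t_2\le12\,\ell/(\mu\sigma)$ such that $\lambda_r(D_t)\ge\sigma/4$ for all
$t_2\le t\le T$.
\end{lemma}

\subsubsection{Analysis of Phase 3}
When the signal has reached this size, the residual contracts until it is at most
$k\nu$. See Appendix \ref{app:phase3}.

\begin{lemma}\label{lem:phase3}
If $t\le T$ and $\lambda_r(D_t)\ge\sigma/4$, then
$\norm{R_{t+1}}\le(1-\mu\sigma/250)\,b_t$.
\end{lemma}

Appendix \ref{app:main} checks the assumptions for a Gaussian initialization and
combines the three phases.

\appendix

\section{Proofs of the technical lemmas}

In proofs that concern a single iteration we drop the index $t$.

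\subsection{Proof of Lemma \ref{lem:lift}: Controlling $\norm{E_t}$}\label{app:lift}

\begin{proof}
We have $\norm{\tilde Z}=\norm Z\le\norm Y\le2$. By \eqref{eq:norms}, $\norm R\le5$, so
$\norm G\le6$. The bound on $B_{t+1}$ now follows from \eqref{eq:B}. Since $B$ is
symmetric,
\begin{equation*}
E=\begin{bmatrix}
\sym(\Delta)&\eta\tilde Z+ZB/\eta\\
BZ^T/\eta-(\mu/\eta)\tilde Z^T\sym(G)^2&B^2/\eta^2
\end{bmatrix}.
\end{equation*}
As $\mu\le\eta^2$, the four blocks have norms at most $\eta$, $4\eta$, $74\eta$, and
$\eta^2$. These add up to at most $80\eta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}: The matrix inequality}\label{app:key}

\begin{proof}
Put $H:=YY^T$, so that $M=\bar X-H+E$, $\norm H\le4$, and $\norm M\le6$. The singular
values of $(\Id-\mu H)Y$ are $s-\mu s^3$, where $s$ runs over the singular values of
$Y$. This function of $s$ increases on $[0,2]$. Thus \eqref{eq:Y} gives
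\begin{equation*}
\norm{Y_{t+1}}\le2-8\mu+2\mu\norm{\bar X+E}\le2 .
\end{equation*}
To prove \eqref{eq:key}, we use $K\bar X=\bar XK$ and expand
\begin{align*}
\Gamma:={}&(\Id+\mu M)^TK(\Id+\mu M)-(1+\mu\theta)(\Id-\mu H)K(\Id-\mu H)\\
={}&\mu(2K\bar X-\theta K)+\mu(E^TK+KE)
+\mu^2\big[M^TKM+\theta(HK+KH)-(1+\mu\theta)HKH\big].
\end{align*}
The matrix $2K\bar X-\theta K$ commutes with $\Pi$. Its eigenvalues are at least
$2\sigma-\theta$ on the range of $\Pi$ and at least $\theta\omega=2\sigma$ on the kernel
of $\Pi$. So the first term is $\succeq\frac32\mu\sigma\Id$. Since $\norm K=\omega$, the
sum of the other two terms has norm at most
\begin{equation*}
160\,\mu\omega\eta+(36+8+32)\,\mu^2\omega\le236\,\mu\omega\eta\le\mu\sigma/2 .
\end{equation*}
Hence $\Gamma\succeq\mu\sigma\Id$, and so $Y^T\Gamma Y\succeq\mu\sigma Y^TY$. This is
\eqref{eq:key}, because $(\Id+\mu M)Y=Y_{t+1}$ and $(\Id-\mu H)Y=YS$.
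\end{proof}

\subsection{Proof of Lemma \ref{lem:rip}: Controlling $\norm{\Delta_t}$}\label{app:rip}

We first recall two standard consequences of the RIP (compare \cite{CP,SS}):
\begin{equation}\label{eq:rip}
\norm{(\Acal^*\Acal)(A)-A}\le
\begin{cases}
\delta\norm A_F&\text{if }\operatorname{rank}A\le2r,\\
\delta\norm A_*&\text{for every }A.
\end{cases}
\end{equation}
For the first, let $\norm A_F=1$ and let $u,v$ be unit vectors. The matrices
$A\pm uv^T$ have rank at most $2r+1$, so polarization gives
\begin{equation*}
u^T\big((\Acal^*\Acal)(A)-A\big)v
\le\frac\delta4\big(\norm{A+uv^T}_F^2+\norm{A-uv^T}_F^2\big)=\delta .
\end{equation*}
For the second, apply the first to each term of a singular value decomposition of $A$.

\begin{proof}[Proof of Lemma \ref{lem:rip}]
Let $Q$ be the orthogonal projection of $\R^k$ onto the kernel of $\Pi Y$. Then $\Id-Q$
has rank at most $r$, and \eqref{eq:cone} gives $\norm{ZQ}^2\le\norm{YQ}^2\le\nu$.
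Therefore
\begin{equation*}
\norm{VQW^T}_*\le\norm{VQ}_F\norm{WQ}_F\le\norm{ZQ}_F^2\le k\nu\le b .
\end{equation*}
The matrix $R+VQW^T=X-V(\Id-Q)W^T$ has rank at most $2r$ and spectral norm at most $2b$.
Applying \eqref{eq:rip} to this matrix and to $VQW^T$, we obtain
$\norm\Delta\le2\delta\sqrt{2r}\,b+\delta b\le4\delta\sqrt r\,b\le\eta b/5$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:inv}: The induction}\label{app:inv}

\begin{proof}
We show by induction that, for $t\le T$,
\begin{equation}\label{eq:ind}
\norm{Y_t}\le2,\qquad\norm{B_t}\le\beta^2+144\mu^2t,\qquad
D_t\succeq-2\omega\beta^2(1+\mu\theta)^t\,\Id .
\end{equation}
For $t=0$ this follows from $\norm{B_0}\le\beta^2$ and
$\norm{Y_0}^2\le\beta^2+\beta^4/\eta^2\le2\beta^2$.

Assume \eqref{eq:ind} for some $t\le T$. By \eqref{eq:numerics} and \eqref{eq:norms} we
have $\norm{B_t}\le\eta^2$, $D_t\succeq-\nu\Id$, and $b_t\le5$. Lemma \ref{lem:rip}
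gives $\norm{\Delta_t}\le\eta$. So Lemma \ref{lem:lift} applies, and then so does Lemma
\ref{lem:key}. This proves all claims of Lemma \ref{lem:inv} at time $t$, as well as the
first two bounds in \eqref{eq:ind} at time $t+1$. The third bound at time $t+1$ follows
from \eqref{eq:key}, since $S_t^2\preceq\Id$ and $Y_t^TY_t\succeq0$.
\end{proof}

\section{Analysis of the Spectral Phase (Proof of Lemma \ref{lem:phase1})}
\label{app:phase1}

By \eqref{eq:rip}, $\norm{\bar F-\bar X}\le\delta\sqrt r\le\eta$. By Weyl's inequality,
$\bar FL_F=L_F\Lambda$ with $\Lambda\succeq(\sigma-\eta)\Id$, and the other eigenvalues
of $\bar F$ lie in $[-2,\eta]$. Since $\Lambda$ is invertible, the last $k$ rows of
$L_F$ vanish. We also have the Davis--Kahan bound \cite{DK}
\begin{equation}\label{eq:dk}
\norm{(\Id-\Pi)L_F}\le\frac{\eta}{\sigma-\eta}\le2\cdot10^{-8}.
\end{equation}
Indeed, $A:=(\Id-\Pi)L_F$ satisfies
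$A\Lambda-\bar X(\Id-\Pi)A=(\Id-\Pi)(\bar F-\bar X)L_F$. Evaluating this identity on a
top pair of singular vectors of $A$ and using $\bar X(\Id-\Pi)\preceq0$ gives
$(\sigma-\eta)\norm A\le\eta$.

\begin{proof}[Proof of Lemma \ref{lem:phase1}]
Let $t_1:=\lceil8\ln\rho/(\mu\sigma)\rceil$. Then $\mu\sigma t_1\le9\ln\rho\le\ell$, so
$t_1\le T$ and $e^{\mu t_1}\le\rho^{9\kappa}$.

\medskip\noindent\textbf{Comparison with the power method:}
Let $t\le t_1$. Lemma \ref{lem:inv} gives $\norm{Z_t}\le\min\{2,\beta e^{6\mu t}\}$. By
\eqref{eq:rip} and \eqref{eq:norms},
$\norm{G_t-F}\le2\norm{V_tW_t^T}_*\le2k\norm{Z_t}^2$. Together with \eqref{eq:B}, this
yields
\begin{equation*}
\norm{Y_{t+1}-(\Id+\mu\bar F)Y_t}
\le2\mu k\norm{Z_t}^3+\frac{36\mu^2}{\eta}\norm{Z_t}^2
\le5\mu k\beta^2e^{12\mu t}.
\end{equation*}
We sum these errors, using $\norm{\Id+\mu\bar F}\le e^{2\mu}$, and obtain
\begin{equation}\label{eq:power}
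\norm{Y_{t_1}-(\Id+\mu\bar F)^{t_1}Y_0}
\le5\mu t_1k\beta^2e^{12\mu t_1}\le k\beta^2e^{17\mu t_1}
\le k\beta^2\rho^{153\kappa}\le\beta .
\end{equation}

\noindent\textbf{A subspace on which $D_{t_1}$ is positive:}
Put $g:=e^{\mu\sigma t_1/4}\ge\rho^2$. The eigenvalues of $(\Id+\mu\bar F)^{t_1}$ are at
least $g^2$ on the range of $L_F$, and they lie in $[0,g]$ on its orthogonal complement.
Let $x$ be a unit vector in the row space of $L_F^TY_0$, which has dimension $r$, and
set $z:=L_F(\Id+\mu\Lambda)^{t_1}L_F^TY_0x$. By the hypothesis, \eqref{eq:power}, and
$\norm{Y_0}\le2\beta$,
\begin{equation*}
\norm z\ge g^2\beta/\rho\ge g\rho\beta,\qquad
\norm{Y_{t_1}x-z}\le2g\beta+\beta\le3\cdot10^{-8}\norm z .
\end{equation*}
With \eqref{eq:dk} we get $\norm{(\Id-\Pi)Y_{t_1}x}\le5\cdot10^{-8}\norm z$. Hence
\begin{equation*}
x^TD_{t_1}x=\norm{Y_{t_1}x}^2-(1+\omega)\norm{(\Id-\Pi)Y_{t_1}x}^2
\ge\norm z^2/2\ge\beta^2 .
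\end{equation*}
The claim follows from the Courant--Fischer theorem.
\end{proof}

\section{Proofs of the main lemmas for Phase 2 and Phase 3}

\subsection{Proof of the main lemma for Phase 2 (Lemma \ref{lem:phase2})}
\label{app:phase2}

\begin{proof}
We claim that, for $t\le T$ and $0<a\le\sigma/4$,
\begin{equation}\label{eq:growth}
\lambda_r(D_t)\ge a\quad\Longrightarrow\quad\lambda_r(D_{t+1})\ge(1+\mu\sigma/4)\,a .
\end{equation}
Since $S$ is invertible, there is an $r$-dimensional subspace on which
$x^TSDSx\ge a\norm{Sx}^2$. Let $x$ be a unit vector in it, and put
$h:=\norm{Yx}^2\le4$. Then $\norm{Sx}^2\ge1-2\mu h\ge1/2$. From $YS=(\Id-\mu YY^T)Y$ and
$K\preceq\Id$ we get
\begin{equation*}
h\ge\norm{YSx}^2\ge x^TSDSx\ge a/2 .
\end{equation*}
Inequality \eqref{eq:key} now gives
\begin{equation*}
x^TD_{t+1}x\ge a(1-2\mu h)+\mu\sigma h\ge a+\mu\sigma h/2\ge(1+\mu\sigma/4)\,a,
\end{equation*}
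which proves \eqref{eq:growth}. As $1+\mu\sigma/4\ge e^{\mu\sigma/5}$, it follows that
$\lambda_r(D_t)\ge\min\{\sigma/4,\,\beta^2e^{\mu\sigma(t-t_1)/5}\}$ for
$t_1\le t\le T$. Since $\beta^2e^{2\ell}=1$, we can take
$t_2:=t_1+\lceil10\,\ell/(\mu\sigma)\rceil$.
\end{proof}

\subsection{Proof of the main lemma for Phase 3 (Lemma \ref{lem:phase3})}
\label{app:phase3}

\begin{proof}
Lemmas \ref{lem:rip} and \ref{lem:inv} and \eqref{eq:norms} give
$\norm V^2,\norm W^2\le8$, $\norm{WV^T}\le4$, $\norm\Delta\le\eta b/5$, and
$\norm G\le\min\{6,2b\}$. By \eqref{eq:gd},
\begin{equation*}
R_{t+1}=R-\mu VV^TG-\mu GWW^T-\mu^2GWV^TG .
\end{equation*}
Since $G=R+\Delta$ and $\mu\le\eta^2$, we obtain
\begin{align}
\norm{R_{t+1}-(\Id-\mu VV^T)R(\Id-\mu WW^T)}
&\le16\mu\norm\Delta+(48+64)\mu^2b\le4\mu\eta b,\label{eq:R1}\\
\norm{R_{t+1}-R}&\le32\mu b+48\mu^2b\le33\mu b.\label{eq:R2}
\end{align}
Fix unit vectors $u\in\R^{n_1}$ and $v\in\R^{n_2}$. We have to show that
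$u^TR_{t+1}v\le(1-\mu\sigma/250)\,b$.

\medskip\noindent\textbf{Case 1: $\norm{V^Tu}\ge\sqrt\sigma/10$ or
$\norm{W^Tv}\ge\sqrt\sigma/10$.}
The two alternatives are symmetric, so assume the first. Then
$\norm{(\Id-\mu VV^T)u}^2\le1-\mu\norm{V^Tu}^2\le1-\mu\sigma/100$, while
$\norm{(\Id-\mu WW^T)v}\le1$. By \eqref{eq:R1},
\begin{equation*}
u^TR_{t+1}v\le(1-\mu\sigma/200+4\mu\eta)\,b\le(1-\mu\sigma/250)\,b .
\end{equation*}

\noindent\textbf{Case 2: $\norm{V^Tu}<\sqrt\sigma/10$ and $\norm{W^Tv}<\sqrt\sigma/10$.}
By \eqref{eq:R2}, it suffices to show that $u^TRv\le3b/4$. For $x\in\R^k$ write
$p:=L_X^TYx$ and $d:=\sqrt2\,\norm{(\Id-\Pi)Yx}$. The first two blocks of
$\sqrt2\,(\Id-\Pi)Yx$ are $Vx-P_Xp$ and $Wx-Q_Xp$. Therefore
\begin{equation}\label{eq:pd}
\norm{Vx-P_Xp}\le d,\qquad\norm{Wx-Q_Xp}\le d,\qquad
x^TDx=\norm p^2-\frac\omega2d^2\le\norm p^2-(100d)^2 .
\end{equation}

We first use $\lambda_r(D)\ge\sigma/4$ to show that $u$ and $v$ are nearly orthogonal to
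the singular spaces of $X$. There is an $r$-dimensional subspace on which
$x^TDx\ge\sigma\norm x^2/4$. On this subspace, \eqref{eq:pd} gives
$\norm x\le2\norm p/\sqrt\sigma$ and $d\le\norm p/100$. In particular, $x\mapsto p$ maps
it bijectively onto $\R^r$. Choose $x$ in it with $p=P_X^Tu$. Then
\begin{equation*}
\norm p^2=u^TP_Xp\le\norm{V^Tu}\norm x+d\le\norm p/4 .
\end{equation*}
Thus $\norm{P_X^Tu}\le1/4$, and in the same way $\norm{Q_X^Tv}\le1/4$. With
$u_\perp:=u-P_XP_X^Tu$ and $v_\perp:=v-Q_XQ_X^Tv$, it follows that
\begin{equation}\label{eq:perp}
u^TRv=(u-u_\perp)^TRv+u_\perp^TR(v-v_\perp)+u_\perp^TRv_\perp
\le b/2+u_\perp^TRv_\perp .
\end{equation}

We now use $D\succeq-\nu\Id$ to bound the last term. Apply \eqref{eq:pd} with the new
choice $x:=W^Tv_\perp$. Since $Xv_\perp=0$, we have $Vx=-Rv_\perp$. Hence
\begin{equation*}
u_\perp^TRv_\perp=-u_\perp^T(Vx-P_Xp)\le d,\qquad
\norm x^2=v_\perp^T(Wx-Q_Xp)\le d,\qquad
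\norm p\le\norm{Vx}+d\le b+d .
\end{equation*}
Because $\nu\le b$, we conclude that
\begin{equation*}
(100d)^2\le\norm p^2+\nu\norm x^2\le(b+d)^2+bd\le4(b+d)^2 .
\end{equation*}
So $d\le b/49$, and \eqref{eq:perp} gives $u^TRv\le3b/4$.
\end{proof}

\section{Proof of the main result, Theorem \ref{thm:main}}\label{app:main}

We use two facts about a $d_1\times d_2$ matrix $\Omega$ with independent
$\mathcal N(0,1)$ entries.
\begin{enumerate}
\item[(i)] For $s\ge0$, the event $\norm\Omega>\sqrt{d_1}+\sqrt{d_2}+s$ has probability
at most $2e^{-s^2/2}$ \cite[Corollary 5.35]{Ver}.
\item[(ii)] For $d_1\le d_2$ and $\varepsilon>0$, the event
$\sigma_{d_1}(\Omega)\le\varepsilon(\sqrt{d_2}-\sqrt{d_1-1})$ has probability at most
$(C\varepsilon)^{d_2-d_1+1}+e^{-cd_2}$, where $C,c>0$ are absolute constants
\cite[Theorem 1.1]{RV}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Normalize $\norm X=1$ and set
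\begin{equation*}
\beta:=3\alpha\sqrt N,\qquad
\rho:=\frac{10^8\sqrt N}{\varepsilon(\sqrt k-\sqrt{r-1})}\ge10^8 .
\end{equation*}
Then $\ell$ and $T$ in the theorem agree with those in the standing assumptions. The
hypotheses on $\alpha$, $\delta$, and $\mu$ are exactly the last three conditions in
\eqref{eq:standing}.

The matrix $\sqrt2\,Z_0/\alpha$ is standard Gaussian. The matrix $L_F$ does not depend
on the initialization, has orthonormal columns, and vanishes in its last $k$ rows. So
$\sqrt2\,L_F^TY_0/\alpha$ is a standard Gaussian $r\times k$ matrix. By (i) with
$s=\sqrt N$ and by (ii), outside an event of probability at most
$2e^{-N/2}+e^{-ck}+(C\varepsilon)^{k-r+1}$ we have
\begin{equation*}
\norm{Z_0}\le\beta,\qquad
\sigma_r(L_F^TY_0)\ge\frac{\alpha\varepsilon(\sqrt k-\sqrt{r-1})}{\sqrt2}
\ge\frac\beta\rho .
\end{equation*}
Since $N\ge k$, this failure probability has the stated form.

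Assume that these two bounds hold. Lemmas \ref{lem:phase1}, \ref{lem:phase2}, and
\ref{lem:phase3} provide $t_2\le12\,\ell/(\mu\sigma)$ such that
\begin{equation*}
b_{t+1}\le\max\{(1-\mu\sigma/250)\,b_t,\ k\nu\}\qquad\text{for }t_2\le t<T .
\end{equation*}
We have $b_{t_2}\le5$ by Lemma \ref{lem:inv}, and $\mu\sigma(T-t_2)\ge500\,\ell$.
Therefore
\begin{equation*}
\norm{R_T}\le b_T\le\max\{5\beta^2,\,k\nu\}=k\beta^{19/10}\le9kN\alpha^{19/10},
\end{equation*}
which is \eqref{eq:error}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:SSX}]
Again let $\norm X=1$. Since $\kappa\ge1$ and $k^5N^2\ge k\sqrt N$, the assumptions on
$\delta$ and $\alpha$ imply those of Theorem \ref{thm:main}. From
$\varepsilon(\sqrt k-\sqrt{r-1})\le\sqrt N$ we get $0<\ell\le\ell'$. Hence \eqref{eq:mu}
holds and $T\le1000\,\ell'/(\mu\sigma)$. Finally, $\alpha\le(kN)^{-2}\le1$, so
$9kN\alpha^{19/10}\le9\alpha^{7/5}\le9\alpha^{3/5}$.
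\end{proof}

\end{document}
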